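# A Counting Proof of the Greedy 1/2-Approximation for Learning Regulation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gat-Viks, Tanay and Shamir learn the regulation function of one variable in a biological network through the following problem. Given a non-negative matrix whose rows are partitioned into blocks, select one row from each block so as to maximize the sum of the column maxima. They proved that a selection which no single substitution can improve attains at least half of the optimum.

We give a short proof of this theorem in its full generality. The proof counts, in one column, how many substitutions contain each of two rows. It needs no partition of the columns, no case analysis and no submodularity. We also derive the resulting guarantee for the maximization form of the learning problem, with the regulators of the variable fixed.

## 1 Introduction

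Regulatory networks contain feedback loops, and most of their variables are hidden in any given experiment. One experiment may therefore be explained by several steady states, and a regulation function is judged by the best explanation that it allows. Its score is a sum, over experiments, of maxima. Gat-Viks, Tanay and Shamir [5] formalized the optimization of this score as the Row Subset Cover Problem. Their main approximation theorem [5, Proposition 6] states that greedy substitution of single rows achieves the ratio 1/2. In this work we study the proof of that theorem.

The proof in [5] compares gains and losses block by block. It uses two partitions of the columns, and a further classification of the columns for each substitution. The theorem is also a special case of the bound of Fisher, Nemhauser and Wolsey [4] for local search with a monotone submodular objective over a matroid. The simplest earlier proof known to us is Vondrák's argument, presented in [7, Lemma 2]. To apply it here, one a) extends the score to arbitrary sets of rows and checks that it is submodular, b) bounds the optimum by marginal gains, c) bounds each marginal gain by a marginal loss, and d) sums the losses by telescoping.

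Our proof replaces these four steps by a single count, which rests on two observations about a fixed column:

- The best row of the optimal solution is present in one of the substitutions.
- The best row of the current solution is absent from at most one of them.

The substitutions are those of [5], and the inequality that results is known: a version for submodular functions is used in the proof of Lemma 11 in the arXiv version of [7], and inequalities of this type underlie the analysis of utility games [9, 8]. Accounting for one client or element at a time is also a familiar device in local search [6, 3]. Our contribution is the direct proof of the inequality for sums of maxima. We have not seen this proof in print, although so elementary an argument may be folklore.

The paper is organized as follows. Section 2 recalls the model, and Section 3 translates the learning problem into a problem on matrices. Section 4 contains the new proof, which relies only on the statement of Problem 2. Section 5 compares it with the submodular proof.

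## 2 The model

We follow the definitions of [5]. A *model* $M$ consists of a digraph $G_M=(U,A)$ on a set of *variables*, a set of *states* $S=\{1,\dots,k\}$, and a *regulation function* $f_u$ for each variable $u$ of positive indegree. The function $f_u$ maps the states of the in-neighbors of $u$, its *regulators*, to a state. Variables of indegree zero are *stimulators*. A *model state* $s:U\to S$ *agrees with $M$ on $u$* if $s(u)$ equals the value of $f_u$ on the states that $s$ gives to the regulators of $u$. Running times assume that arithmetic operations and evaluations of regulation functions take constant time.

A *condition* $e$ prescribes states for all stimulators, and possibly for other variables, which are called *perturbed*. It also records observed states for some variables. A *mode for $e$* is a model state that takes the prescribed values and agrees with $M$ on all remaining variables.

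The *discrepancy* $D(s,e)$ is the sum of the squared differences between $s$ and the observations. We let $D(M,e)$ be the least discrepancy of a mode for $e$, or $K$ if there is no such mode. The penalty $K$ is an integer with $K\ge |U|(k-1)^2$, so that $D(s,e)\le K$ always holds.

## 3 Learning regulation functions

Fix a set $E$ of conditions and a variable $v$ with $d\ge1$ regulators. For $g:S^d\to S$, let $M_g$ be the model obtained by setting $f_v=g$.

**Problem 1 (Function optimization, maximization form).** *Find a function $g$ that maximizes the score $\sum_{e\in E}\bigl(K-D(M_g,e)\bigr)$.*

The optimal functions are exactly those of least total discrepancy. As in [5], approximation ratios refer to the score and not to the discrepancy.

**Problem 2 (Row Subset Cover).** *The input is a non-negative integer matrix $W=(w_{rj})$ and a partition of its rows into non-empty blocks $B_1,\dots,B_l$. A* row subset *$R$ contains exactly one row from each block. Put*

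$$c_j(R)=\max_{r\in R}w_{rj},\qquad c(R)=\sum_j c_j(R).$$

*Find a row subset of maximum score $c(R)$.*

The translation of Problem 1 into Problem 2 is due to [5], and we include it for completeness. The matrix has a column for each condition and a row for each pair $(\bar x,x)\in S^d\times S$. Rows with the same $\bar x$ form a block. The row subsets are then exactly the sets $R_g=\{(\bar x,g(\bar x)):\bar x\in S^d\}$.

Let $T_e$ be the set of model states that meet all the requirements of a mode for $e$, except possibly agreement on $v$. This set does not depend on $f_v$. We say that $s\in T_e$ *fits* the row $(\bar x,x)$ if the regulators of $v$ have states $\bar x$ in $s$, and either $s(v)=x$ or $v$ is perturbed in $e$. Define

$$w_{re}=\max\bigl(\{0\}\cup\{K-D(s,e): s\in T_e \text{ fits } r\}\bigr).$$

**Lemma 1.** *The score of $g$ equals $c(R_g)$. Given a set $F$ of non-stimulators that contains $v$ and meets every directed cycle of $G_M$, the matrix can be computed in time $O\bigl(|E|(k^{d+1}+k^{|F|}(|U|+|A|))\bigr)$.*

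**Proof:** The modes of $M_g$ for $e$ are exactly the members of $T_e$ that fit a row of $R_g$. Hence $c_e(R_g)=K-D(M_g,e)$, both sides being zero when there is no mode. Summing over $e$ proves the first claim.

A member of $T_e$ is determined by its restriction to $F$, since every other state is either prescribed or computed along a topological order of $G_M-F$. We initialize the matrix to zero. For each $e$, we extend each of the $k^{|F|}$ assignments to $F$ in this way and test membership in $T_e$, in time $O(|U|+|A|)$ per assignment. Each member then updates the rows that it fits. If $v$ is unperturbed, each member fits one row. Otherwise there are at most $k^{|F|-1}$ members, each fitting $k$ rows. This gives the time bound. ■

## 4 The greedy algorithm

**Greedy Row Subset Algorithm** [5]

- Start from any row subset $R$.
- While replacing a row of $R$ by another row of the same block increases $c(R)$, make any such substitution.
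- Output $R$.

The algorithm terminates, because the score increases strictly and there are finitely many row subsets.

**Proposition 2 (Main theorem).** *For every instance of Problem 2, every output $R$ of the greedy algorithm and every row subset $R^*$, we have $c(R^*)\le 2c(R)$.*

**Proof:** For $i=1,\dots,l$, let $R_i$ be $R$ with its row from $B_i$ replaced by the row of $R^*$ from $B_i$ (possibly the same row).

Fix a column $j$, and choose a best row of $R^*$ and a best row of $R$ in that column. The first belongs to one of the $R_i$, which therefore scores at least $c_j(R^*)$ in column $j$. The second is missing from at most one of the $R_i$, so at least $l-2$ of the *other* $R_i$ score at least $c_j(R)$ there. Since all entries are non-negative, adding these scores and summing over the columns gives

$$\sum_{i=1}^{l}c(R_i)\ \ge\ c(R^*)+(l-2)\,c(R). \tag{1}$$

The algorithm stopped at $R$, so the left side is at most $l\,c(R)$. Hence $c(R^*)\le 2c(R)$. ■

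The proof covers $l=1$, where the last term of (1) is non-positive, and it applies equally to non-negative real entries.

The ratio cannot be improved. Let $B_1$ consist of the rows $(1,0)$ and $(0,1)$, and let $B_2$ consist of $(0,0)$ and $(1,0)$. Selecting the first row of each block gives score 1, and so does each of the two possible substitutions. Selecting the second row of each block gives score 2.

**Corollary 3.** *On the matrix of Lemma 1, the greedy algorithm finds a regulation function with at least half the optimal score for Problem 1, in time $O(K|E|^2k^{d+1})$. For $K=O(|U|k^2)$ this is the bound $O(|E|^2|U|k^{d+3})$ of [5].*

**Proof:** The ratio follows from Lemma 1 and Proposition 2. Scores are integers between $0$ and $K|E|$, so there are at most $K|E|$ substitutions. At each step we record the two largest selected entries of each column, with their rows. Each of the at most $k^{d+1}$ candidate substitutions can then be evaluated in time $O(|E|)$. ■

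Inequality (1) holds for any two row subsets, since its derivation did not use the stopping rule. It therefore also bounds the number of steps needed to reach the ratio 1/2, by the standard argument for best-response dynamics (see, e.g., [1, 8]).

**Corollary 4.** *Let the optimum of Problem 2 be $C\ge1$, and suppose that the algorithm always makes a substitution of largest improvement. Then its score is at least $C/2$ after $\lfloor (l/2)\ln C\rfloor+1$ substitutions, or at termination if that comes first.*

**Proof:** Let $\Delta=C-2c(R)$. This is an integer that starts at no more than $C$ and decreases with each substitution. While $\Delta>0$, inequality (1) with $R^*$ optimal provides a substitution that gains at least $\Delta/l$. The next value of $\Delta$ is thus at most $(1-2/l)\Delta\le \exp(-2/l)\,\Delta$. If $\Delta\ge1$ after $t$ substitutions, then $1\le C\exp(-2t/l)$, that is, $t\le (l/2)\ln C$. ■

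## 5 Discussion

For comparison, we write out the submodular proof [7] in our notation. Let $r_i$ and $r_i^*$ be the rows of $R$ and $R^*$ in $B_i$, and extend $c$ to all sets of rows, with $c(\emptyset)=0$. After verifying that this extension is monotone and submodular, one argues that

$$
\begin{aligned}
c(R^*)-c(R)&\le c(R\cup R^*)-c(R)\le\sum_i\bigl[c(R+r_i^*)-c(R)\bigr]\\
&\le\sum_i\bigl[c(R_i)-c(R-r_i)\bigr]\le\sum_i\bigl[c(R)-c(R-r_i)\bigr]\le c(R).
\end{aligned}
$$

The second, third and fifth inequalities use submodularity, and the second and fifth each need a telescoping sum. The proof of Proposition 2 has no counterpart to these steps. It evaluates only feasible solutions, and it uses only the fact that a maximum is at least each of its terms. The saving comes from the form of the score: in each column, a single row witnesses the value of a solution. The submodular proof remains the more general one, since other objectives need not have such a witness.

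We have addressed the approximation theorem of [5], and not its separate NP-hardness result. As in [5], the regulators of $v$ are fixed, the matrix construction is exponential in $d$ and $|F|$, and no ratio is claimed for minimizing the discrepancy. Other algorithms achieve the better ratio $1-1/e$ for monotone submodular maximization over a matroid [2], and hence for Problem 2. For the greedy algorithm considered here, 1/2 is the exact worst-case ratio.
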